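# Percolation and Approximability: Influence Maximization with Crowds in Random Scale-Free Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—When crowds exert influence beyond that of their members, the Social Influence Maximization Problem (SIMP) is not submodular and has no useful worst-case approximation. Zheng, Wang, and Wu proposed that the scale-free structure of Online Social Networks (OSNs) restores approximability. We study this proposal in a semi-random model. Friendships form a Chung–Lu graph on $n$ users, with degree exponent $\gamma>2$ and branching factor $\nu$. Each friendship has an independent random strength of mean $\overline w$, which caps the individual influence along it. An adversary then chooses the influence weights, and may let any group of a user's friends act as a crowd with any weight. If $\gamma>3$ and $\overline w\nu<1$, then with high probability a polynomial-time local search achieves ratio $1-\epsilon$ for all budgets up to $\delta n$, where $\delta>0$ depends on $\epsilon$ and the model. A constant ratio follows for every budget. If $\overline w\nu>1$ and the strengths are 0 or 1, then ratio $n^{\epsilon-1}$ is impossible unless NP = RP, even for crowds of two. The Molloy–Reed point $\overline w\nu=1$ is therefore the exact boundary for guarantees that depend on the strengths only through their mean. For $2<\gamma<3$, the hardness holds for every strength distribution with $\overline w>0$.**

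***Index Terms*—Social influence maximization; crowd influence; scale-free networks; percolation; approximation schemes.**

## I. Introduction

Users of an OSN often adopt a product only after several of their friends have done so. The SIMP asks for $k$ seed users that maximize the expected number of adopters. When friends act separately, the objective is submodular and the greedy algorithm achieves ratio $1-1/e-\epsilon$ [2]. When friends can act as a crowd, a seed may be worthless alone and decisive in company. For such models, even ratio $n^{\epsilon-1}$ is NP-hard [1], [2].

The hard instances do not resemble social networks. Zheng, Wang, and Wu [1] therefore asked whether scale-free structure makes crowd influence tractable. They model crowds by hyperedges. They then use percolation to argue that the supermodular degree $\Delta$ is $o(n)$, under a condition on the exponent $\gamma$ and the mean weight $\overline w$. Their best ratio is $1-e^{-1/(\Delta+1)}$, in time exponential in $\Delta$.

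A sublinear $\Delta$ does not settle the question. One hyperedge from the friends of the largest hub to that hub already gives $\Delta=\Omega(n^{1/(\gamma-1)})$. The ratio then tends to zero, and the time bound is not polynomial.

We answer the question in terms of the same parameters, for a random friendship graph with adversarial influence. Let $\nu$ be the branching factor of the graph. It is finite exactly when $\gamma>3$. We prove the following.

- **Below the percolation point there is an approximation scheme.** If $\gamma>3$ and $\overline w\nu<1$, then on almost every network ratio $1-\epsilon$ is achievable in polynomial time for all $k\le\delta n$, where $\delta>0$ depends on $\epsilon$ and the model. A constant ratio is achievable for all $k$. The number, sizes, and weights of the crowds are unrestricted (Theorem 2).
- **Above it, worst-case hardness can return in full.** If $\overline w\nu>1$ and the strengths are 0 or 1, then ratio $n^{\epsilon-1}$ cannot be achieved on even a constant fraction of networks, unless NP = RP (Theorem 1(a)).
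- **For $2<\gamma<3$, weak influence does not help.** The same hardness holds for every strength distribution with $\overline w>0$, even when all weights equal an arbitrarily small constant (Theorem 1(b)).

For the degree law used in [1], with $\gamma>3$, the boundary is $\overline w=(\gamma-3)/(\gamma-2)$. The condition of [1, Theorem 5] holds at $\gamma=2.5$ and $\overline w=0.1$, so in our model that condition does not imply approximability. For $\gamma\ge3$, we do not prove hardness for every strength distribution above the boundary.

## II. Related Works

Mossel and Roch [3] showed that submodular local rules give a submodular objective. Most guarantees beyond that class measure a distance from submodularity. Examples are the supermodular degree [4], [5], the supermodular width [6], and the data-dependent sandwich bound for hypergraphs [7]. Li et al. [8] obtain ratio $(1-\epsilon)^\ell(1-1/e)$ when $\ell$ users have $\epsilon$-almost submodular rules. These guarantees can vanish when crowd influence is widespread.

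Schoenebeck and Tao [9] asked whether realistic assumptions on the network or the cascade avoid the worst-case hardness. They showed that hierarchical blockmodels do not. The closest positive result is due to Schoenebeck, Tao, and Yu [10]. They find optimal seed allocations for a uniform threshold rule on certain stochastic hierarchical blockmodels, with a constant budget that is allocated before the graph is drawn. In our setting the graph is drawn first, the local rules are adversarial, and the budget may grow linearly. We know of no earlier constant ratio in this setting.

The exponent 3 is a known boundary for bootstrap percolation [11], structural sparsity [12], and first-order model checking with adversarial labels [13]. The algorithms of [12], [13] concern properties of bounded range. Cascades have unbounded range, and Theorem 1(a) shows that $\gamma>3$ alone does not make them tractable.

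Several of our tools are borrowed. Analyzing local search through a graph division [14] follows Mustafa and Ray [15] and, under a cardinality constraint, Chaplick et al. [16]. Discarding influence paths of small probability comes from a heuristic of Chen, Wang, and Wang [17]. Our reduction combines the all-or-nothing amplification of [2] with standard sprinkling and expander routing arguments (see [18]). The main new ingredient is Lemma 5. It shows that, below the percolation point, almost all interaction among any small set of seeds takes place in one nearly acyclic subgraph.

## III. Model and Formulation

### A. Model and Notations

Fix rationals $\gamma>2$ and $\kappa>0$, and a distribution $\mu$ on $[0,1]$ with mean $\overline w$. Let $V=\{1,\dots,n\}$, $d_v=\kappa(n/v)^{1/(\gamma-1)}$, and $D=\sum_v d_v=\Theta(n)$. The choice $\kappa=1$ gives the density $(\gamma-1)d^{-\gamma}$ of [1].

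***Definition 1:*** A *network* is a pair $(F,c)$. The friendship graph $F$ contains each pair $uv$ independently with probability $\min\{1,d_ud_v/D\}$ [19]. Each friendship has an independent *strength* $c_{uv}$ drawn from $\mu$.

The branching factor is
$$\nu=\lim_{n\to\infty}\frac1D\sum_v d_v^2=\begin{cases}\kappa\,\frac{\gamma-2}{\gamma-3},&\gamma>3,\\ \infty,&\gamma\le3.\end{cases}$$
Keeping each friendship with probability equal to its strength gives branching factor $\overline w\nu$. Thus $\overline w\nu=1$ is the Molloy–Reed point [20]. We write "w.h.p." for "with probability $1-o(1)$", and we take $n$ large throughout.

### B. Independent Cascade in Hypergraphs

A hyperedge $e$ has a nonempty head set $H_e$, a tail $t_e$, and a rational weight $w_e\in[0,1]$. Hyperedges with several tails can be split as in [1]. We call $e$ a *normal edge* if $|H_e|=1$, and a *crowd hyperedge* otherwise.

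***Definition 2:*** A hypergraph $G$ on $V$ is *supported* by $(F,c)$ if (i) every $H_e$ consists of $F$-neighbors of $t_e$, and (ii) each ordered pair $(u,t)$ carries at most one normal edge, of weight at most $c_{ut}$.

Each hyperedge is *live* independently with probability $w_e$. The seeds are active at time 0. A node becomes active one step after all heads of some live hyperedge into it are active. The expected final number of active nodes for the seed set $S$ is $\sigma(S)$.

A *live path* is a directed path of live normal edges. All paths are simple and may have length zero. We write $\mathrm{Reach}(S)$ for the set of ends of live paths that start in $S$.

### C. Problem Formulation

The input is $G$, as a list of hyperedges, and a budget $1\le k\le n$. Let $\mathrm{OPT}=\max_{|S|\le k}\sigma(S)$. Note that $k\le \mathrm{OPT}\le n$.

***Definition 3:*** A randomized algorithm *achieves ratio $\rho$ on a network* if, for every supported $G$ and every budget under consideration, it returns with probability at least $2/3$ a feasible $S$ with $\sigma(S)\ge\rho\,\mathrm{OPT}$.

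## IV. Analysis

We first treat the hard side, with the convention $1/\infty=0$.

***Theorem 1:*** Suppose that (a) $\mu(\{1\})>1/\nu$, or (b) $2<\gamma<3$ and $\overline w>0$. Let $0<\epsilon<1$. If a randomized polynomial-time algorithm achieves ratio $n^{\epsilon-1}$ on a set of networks whose probability is bounded away from zero, then NP = RP. This holds even for instances with $k\le n^\epsilon$ and $|H_e|\le2$. In case (b), all weights may be required to equal any sufficiently small rational constant $w>0$.

Fix a rational $0<\alpha\le\epsilon/10$. In case (a), let $w=1$. In case (b), let $w>0$ be any rational with $\mu([w,1])>0$.

### A. Cells and Wires

The reduction samples a graph with independent edges, whose edge probabilities are at most those of the friendships of strength at least $w$. This graph can be coupled to consist of such friendships in a true network. We use this coupling throughout, so the reduction never needs the rest of the network. Rounding probabilities down to polynomially many bits has a negligible effect.

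***Lemma 1:*** There is a constant $\beta\in(0,\alpha]$ such that w.h.p. the reduction can construct the following in polynomial time.

1. Disjoint *cells*, $N\ge n^{1-2\alpha}$ in number. Each cell is a tree in $F$ with at most $n^{2\alpha}$ nodes and all strengths equal to 1.
2. A graph $\Gamma$ on the cells, distributed as $G(N,h/N)$ with $h=n^\beta$. Each edge of $\Gamma$ is realized by a friendship of strength at least $w$.

*Proof:* In case (b), the cells are the single nodes with $d_v\ge n^\alpha$, so $N=\Theta(n^{1-\alpha(\gamma-1)})$. Two cells are joined by a suitable friendship with probability $\Omega(n^{2\alpha-1})=\Omega(n^{\alpha(3-\gamma)}/N)$. We may therefore take $\beta=\alpha(3-\gamma)/2$.

In case (a), choose rationals $q<\mu(\{1\})$ and $d^*$ with $\lim q\sum_{d_v\le d^*}d_v^2/D>1$. On the nodes with $d_v\le d^*$, sample each edge with probability $qd_ud_v/D$. Under the stated inequality, this graph w.h.p. has a component with $\Omega(n)$ nodes [21, Theorem 3.1, rank-one case]. Its expected degrees are bounded, so w.h.p. its maximum degree is at most $\ln n$.

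Cut a spanning tree of that component, from the leaves up, into cells with between $n^\alpha$ and $n^\alpha\ln n+1$ nodes. Discard the remainder. This gives $N=\Omega(n^{1-\alpha}/\ln n)$.

Now sample a second round of edges with probabilities $q'd_ud_v/D$, for a rational $0<q'\le\mu(\{1\})-q$. Pairs of cells are joined independently, each with probability $\Omega(n^{2\alpha-1})$. Thinning gives $\Gamma$ with $\beta=\alpha/2$. ■

W.h.p., $\Gamma$ has three properties.

- (P1) Its minimum degree is at least $h/2$.
- (P2) Any $s\le N/\sqrt h$ cells span at most $3s\sqrt h$ edges.
- (P3) Any two disjoint sets of at least $N/\sqrt h$ cells are joined by an edge.

Property (P1) follows from the Chernoff bound. Property (P2) fails with probability at most $\sum_{s\ge1}N^s(e/6)^{3s\sqrt h}$. Property (P3) fails with probability at most $N^{2s}\exp(-hs^2/N)$, where $s=\lceil N/\sqrt h\rceil$. Both bounds are $o(1)$.

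***Lemma 2:*** Assume (P1)–(P3). For any set $W$ of at most $N/h$ cells, one can compute a set $B$ with $|B|\le96|W|/\sqrt h$ and the following property. Reserve any $h/8$ or fewer further cells, and call a cell *free* if it is unreserved and outside $W\cup B$. Then any two non-free cells outside $B$ are joined by a path with a nonempty, free interior. The length of this path is at most a constant $\ell=\ell(\beta)$.

*Proof:* Starting from $B=\emptyset$, repeatedly add a cell, possibly from $W$, that has more than $h/8$ neighbors in $W\cup B$. Then $W\cup B$ spans at least $|B|h/16$ edges. While $|B|\le|W|$, (P2) gives $|B|\le96|W|/\sqrt h$. The process therefore stops within this bound.

Every cell outside $B$ now has at least $h/4$ free neighbors. By (P2), a ball in the graph of free cells grows by a factor of at least $\sqrt h/24$ per step until its size exceeds $N/\sqrt h$. By (P3), this graph has diameter $O(1/\beta)$. Join a free neighbor of one endpoint to a free neighbor of the other. ■

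### B. Inapproximability

*Proof of Theorem 1:* We reduce from Vertex Cover. Take a graph with edges $1,\dots,m$, no isolated vertices, and budget $k<m$. Put $r=\lceil\ln^2n\rceil$.

*The circuit.* We build a binary tree of *blocks*. Each block consists of gates and directed wires, and has $m$ outputs.

The root block has an OR gate $y_v$ for each vertex $v$ and an output OR gate $b_j$ for each edge $j=uv$. There are $r$ wires from each of $y_u$ and $y_v$ to $b_j$. The gate $b_j$ and these wires have *color* $j$.

Any other block reads the outputs $a_1,\dots,a_m$ of its parent. For each $j$, it has OR gates $z_{j,1},\dots,z_{j,m}$, of which $z_{j,m}$ is its $j$th output. Put $z_{j,0}=a_j$. For each $i\in\{1,\dots,m\}$ there are $r$ AND gates. Each has one wire from $z_{j,i-1}$, one wire from $a_i$, and one wire to $z_{j,i}$. All these new gates and wires have color $j$.

*Embedding.* Gates will occupy cells, and wires will be internally disjoint paths of length at most $\ell$ in $\Gamma$. A block then uses at most $g=O(m^2r)$ cells. Choose $n$ polynomial in $m$ and large enough that $g\le h^{1/3}$ and $m\le n^\alpha$.

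Embed the root using Lemma 2 with $W=\emptyset$. Suppose that $t$ blocks occupy a set $W$ with $|W|\le N/h$. The set $B$ of Lemma 2 meets at most $96tg/\sqrt h<t/2$ blocks. More than $t/2$ blocks have at most one child, so one of them avoids $B$. Give it a new child by placing the gates on free cells and routing the wires one at a time. We stop when $|W|>N/h$. At that point there are at least $N/(hg)\ge n^{1-4\alpha}$ blocks.

*The hypergraph.* Each edge of $\Gamma$ on a wire becomes a normal edge of weight $w$ in the direction of the wire. Inside every used cell that is not an AND gate, each tree edge gets weight 1 in both directions.

At an AND gate, the three incident friendships and the minimal subtree of the cell joining them form a subdivided claw. Direct its two input legs toward the center and its output leg away from it, with weight 1 on edges inside the cell. Then replace the two edges entering the center by one hyperedge of weight $w$ with both heads. The resulting hypergraph is supported by the network.

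*Completeness.* Suppose that a cover of size at most $k$ exists. Seed one node in $y_v$ for each $v$ in the cover. A wire, or an AND gate with its three wires, is entirely live with probability at least $w^{3\ell}$. There are at most $n$ groups of $r$ parallel copies, so w.h.p. every group has a live copy. Then every output is active, and $\mathrm{OPT}\ge n^{1-4\alpha}/2$.

*Soundness.* Let $|S|\le k$. Map a seed in $y_v$ to $v$, and map a seed of color $j$ to an endpoint of edge $j$. Suppose that the image misses an edge $j$. Then $b_j$ stays inactive. By induction down the tree, so does the $j$th output of every block.

In a non-root block without seeds, every chain stops at the step that reads $a_j$. No output of such a block is active. Active cells are therefore confined to the root, the seeded blocks, and their children. Hence
$$\sigma(S)\le k+3(k+1)gn^{2\alpha}\le4n^{4\alpha}.$$

If a cover exists, ratio $n^{\epsilon-1}$ gives $\sigma(S)\ge n^{6\alpha}/2>4n^{4\alpha}$. The image of $S$ is then a cover, which we can verify. This happens with probability bounded away from zero, so Vertex Cover is in RP. ■

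## V. Algorithms

***Theorem 2:*** Suppose that $\gamma>3$ and $\overline w\nu<1$. For every $\epsilon>0$ there are $\delta>0$ and a randomized polynomial-time algorithm with the following property. W.h.p. over the network, the algorithm achieves ratio $1-\epsilon$ on it for all budgets $k\le\delta n$.

For $k>\delta n$, any $k$ seeds give ratio $\delta$. Theorem 2 thus gives a constant ratio for every budget.

It suffices to prove ratio $1-O(\epsilon)$, with an absolute constant, for small rational $\epsilon$. We take $k_1\ge\epsilon^{-4}$ sufficiently large and $\delta$ sufficiently small, in terms of $\epsilon$ and the model. Budgets below $k_1$ will be handled by enumeration, so assume $k_1\le k\le\delta n$. Put
$$\lambda=\lceil\ln(n/k)\rceil,\qquad M=\lambda^4.$$
Making $\delta$ small makes $\lambda$ as large as needed.

### A. Closed Subgraphs

A directed path in $F$ is *strong* if the product of its strengths is at least $1/M$. A *sample* declares each orientation of each friendship $uv$ *open*, independently with probability $c_{uv}$. Let $\mathcal P$ be either the family of strong paths or the family of open directed paths of one sample. Both families are closed under taking subpaths.

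***Definition 4:*** Let $K$ be a subgraph of $F$ with node set $U$. Let $R\supseteq U$ be the set of ends of $\mathcal P$-paths that start in $U$. Let $F^*$ consist of the edges of $F$ outside $K$ that have an endpoint in $R$. Then $K$ is *$\mathcal P$-closed* if $F^*$ is a forest in which no tree contains two nodes of $U$.

***Lemma 3:***

1. If $K$ is not closed, one can add an *ear* to it. This is a set of new edges that increases $|E(K)|-|V(K)|$ by one and splits into at most two $\mathcal P$-paths and at most two single edges.
2. If $K$ is closed, every path in $F[R]$ with both ends in $U$ lies in $K$. In particular, $K$ is an induced subgraph.
3. If $K$ is closed, no node $t\notin U$ has two neighbors that are each joined to $U$ by a path in $F[R]-t$.

*Proof:* Take a forest rooted at $U$ that spans $R$ and whose root paths lie in $\mathcal P$. Breadth-first search gives one for open paths, and maximum-product paths give one for strong paths. Attach each remaining neighbor of $R$ by one edge. If $K$ is not closed, $F^*$ has an edge outside this forest. That edge and the root paths to its endpoints form an ear.

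For part 2, a subpath between consecutive visits to $U$ is either an edge of $K$ or a path in $F^*$. The second case is excluded by closedness.

For part 3, stop both paths at their first node in $U$ and extend them to $t$. This gives two distinct paths from $t$ to $U$ in $F^*$, which closedness also excludes. ■

To *close* a subgraph is to add ears, by a fixed rule, until it is closed.

### B. Skeletons in Scale-Free OSNs

Draw $M$ independent samples. A *segment* is a path in $F$ of positive length that is a single edge, is strong, or is open in one direction in one of the samples. The *excess* of a graph is the sum of $\max\{0,|E|-|V|\}$ over its components.

***Lemma 4:*** There is a constant $C$, depending only on the model, such that the following holds with probability at least $1-2n^{-6}$ over the network and the samples. Every edge-disjoint union of at most $16k$ segments has at most $Ck\lambda$ edges and excess at most $\epsilon k$.

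*Proof:* Fix $\theta>1$ with $\theta\overline w\nu<1$. Given that a path of length $\ell$ lies in $F$, it is strong with probability at most $M\overline w^\ell$, by Markov's inequality. It is open in some direction and sample with probability at most $2M\overline w^\ell$. Summing over an interior node contributes a factor $\sum_v d_v^2/D=\nu+o(1)$. A geometric series therefore gives, for all $u,v$,
$$\sum_{P:\,u\to v}\theta^{|P|}\Pr[P\text{ is a segment}]\le C_0M\,\frac{d_ud_v}{D},\tag{1}$$
where $P$ ranges over paths in the complete graph and $C_0$ is a constant. These events are independent for edge-disjoint paths.

*Number of edges.* Sum $\theta^{\text{total length}}$ over all sets of at most $16k$ edge-disjoint segments. By Eq. 1, the expectation is at most
$$\sum_{i\le16k}\frac{(C_0MD)^i}{i!}\le\Big(\frac{eC_0MD}{16k}\Big)^{16k}=e^{O(k\lambda)}.$$
For large $C$, a total length above $Ck\lambda$ therefore occurs with probability at most $e^{-k\lambda}$.

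*Excess.* Suppose that some union has excess above $\epsilon k$. Deleting an edge lowers the excess by at most one. We can therefore shorten segments until the excess is exactly $j=\lfloor\epsilon k\rfloor+1$. Discard the components with at most one cycle, and repeatedly delete leaves.

What remains is still a union of at most $16k$ segments. It is a subdivision of a multigraph of minimum degree at least 3 with $h$ edges, where $j<h\le3j\le6k$. Cutting the segments at the branch nodes creates at most $h$ more segments. Each subdivided edge is then a concatenation of segments, and there are at most $17h/\epsilon$ segments in total.

By Eq. 1, concatenations of $r$ segments from $u$ to $v$ have total probability weight at most $(C_1M)^rd_ud_v/D$, for a constant $C_1\ge1$. The numbers of segments on the $h$ subdivided edges can be chosen in at most $2^{17h/\epsilon}$ ways. The subdivided edges can be listed in $h!$ orders. Hence such a structure exists with probability at most
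$$\frac{(2C_1M)^{17h/\epsilon}}{h!\,D^h}\sum_{(v_1,\dots,v_{2h})}\ \prod_{i=1}^{2h}d_{v_i}.\tag{2}$$
The sum is over sequences in which every node that occurs does so at least three times.

Fix $2<p<\min\{3,\gamma-1\}$, so that $\sum_vd_v^p=O(n)$. For $z\ge0$ we have $1+\sum_{i\ge3}z^i/i!\le\exp(z^p)$, as one checks separately for $z\le1$ and $z\ge1$. For every $y>0$, the sum in Eq. 2 is thus at most
$$\frac{(2h)!}{y^{2h}}\prod_v\Big(1+\sum_{i\ge3}\frac{(yd_v)^i}{i!}\Big)\le\frac{(2h)!}{y^{2h}}\exp\big(O(ny^p)\big).$$
Take $y=(h/n)^{1/p}$ and use $(2h)!/h!\le(2h)^h$. Then Eq. 2 is at most
$$\Big[O(1)\,(2C_1M)^{17/\epsilon}\,(h/n)^{1-2/p}\Big]^h.$$

Here $M=\lambda^4$ and $h/n\le6e^{1-\lambda}$. For small $\delta$, the bracket is at most $e^{-a\lambda}$, where $a=(1-2/p)/2$. Summing over $h>\epsilon k$ gives at most $2e^{-a\epsilon k\lambda}$. Finally, $k\lambda\ge k_1\ln(n/k_1)$. Both failure probabilities are therefore at most $n^{-6}$ when $k_1$ is large. ■

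Call a network *typical* if, for every $k\in[k_1,\delta n]$, the conclusion of Lemma 4 fails with conditional probability at most $n^{-2}$. By Markov's inequality and a union bound, the network is typical w.h.p. From now on, fix a typical network and any hypergraph $G$ supported by it.

***Definition 5:*** Fix $U\subseteq V$. Let $A^z$ be the set activated by the seeds $U\setminus\{z\}$ when $z$ and all hyperedges containing it are deleted. A node $z\notin U$ *collides* if it has two $F$-neighbors in $A^z$. A node $z\in U$ *collides* if it has an $F$-neighbor in $A^z\setminus U$.

***Lemma 5 (skeleton):*** For every $S$ with $|S|\le2k$, there is a subgraph $K$ with node set $U\supseteq S$ that is closed for strong paths, has excess at most $\epsilon k$, and satisfies
$$|U|=O(k\lambda),\qquad\sum_{z\in V}\Pr[z\text{ collides}]=O(k/\lambda^3).$$

*Proof:* Obtain $K_0$ by closing the edgeless graph on $S$ for strong paths. For $j=1,\dots,M$, obtain $K_j$ by closing $K_{j-1}$ first for the $j$th sample and then for strong paths.

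Suppose that the conclusion of Lemma 4 holds. If $4k$ ears were ever added, they would form a union of at most $16k$ segments with excess at least $4k-|S|>\epsilon k$. Hence fewer than $4k$ ears are added. So with probability at least $1-n^{-2}$, every $K_j$ has at most $Ck\lambda$ edges and excess at most $\epsilon k$.

Let $f(K)$ be the expected number of edges added when $K$ is closed for a fresh sample. The $j$th sample is independent of $K_{j-1}$, so
$$\sum_{j=1}^M\mathbb E f(K_{j-1})\le\mathbb E|E(K_M)|\le Ck\lambda+1.$$
Some term is $O(k\lambda/M)$. By Markov's inequality, some outcome $K$ of the corresponding $K_{j-1}$ has $f(K)=O(k/\lambda^3)$ and also satisfies the size and excess bounds.

It remains to show that the expected number of collisions is at most $2f(K)$. Couple the live hyperedges with a fresh sample so that every live normal edge is open. Let $K'$ be the closure of $K$ for this sample, with sets $U'$ and $R'$ as in Definition 4.

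Every node of $A^z$ is joined to $U\setminus\{z\}$ by a path of earlier-activated nodes. We claim that $A^z\subseteq R'$, by induction on activation time. A live normal edge cannot leave $R'$. A node activated by a crowd hyperedge lies in $U'$, by Lemma 3(3).

If $z\notin U$ collides, Lemma 3(3) gives $z\in U'\setminus U$. If $z\in U$ collides through a neighbor $u\notin U$, Lemma 3(2) gives $uz\in E(K')$. In both cases, $z$ is an endpoint of an added edge. ■

The skeleton is chosen before the cascade's coins are flipped. We can therefore use it to define changes of the seed set. To this end we cut it into small parts.

***Lemma 6:*** Let $S\ne\emptyset$, $K$, and $U$ be as in Lemma 5. There are a set $X\subseteq U$, a partition of $U\setminus X$ into possibly empty parts $U_1,\dots,U_q$, and sets $\partial_i\subseteq X$ such that:

1. $q$ and $|X|$ are $O(\epsilon k)$ with absolute constants, $|\partial_i|\le2$, and $\bigcup_i\partial_i=X$;
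2. every $K$-neighbor of $U_i$ lies in $U_i\cup\partial_i$;
3. $|U_i\cap S|\le2/\epsilon$ and $|U_i|=O(\lambda/\epsilon)$;
4. the graph $J_i$ formed by the edges of $K$ that meet $U_i$ has at most one cycle per component.

*Proof:* Give every node mass $k/|U|$, plus 1 if it is in $S$. The total mass is at most $3k$. Set aside each component of $K$ that has mass at most $1/\epsilon$ and at most one cycle. At most $4\epsilon k$ components remain. A rooted spanning forest of them omits at most $5\epsilon k$ edges. Mark the endpoints of the omitted edges.

In a separate pass from the leaves up, mark a node and detach its subtree whenever its remaining subtree has mass above $1/\epsilon$. This marks at most $3\epsilon k$ nodes. Let $X$ be the closure of all marked nodes under lowest common ancestors. Then $|X|\le26\epsilon k$.

Each component of $K-X$ has mass at most $1/\epsilon$. It has at most one neighbor in $X$ above it and at most one below it. There are thus at most $2|X|+1$ distinct neighborhoods.

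For each neighborhood, pack its components into parts of mass at most $2/\epsilon$, so that all but one part have mass at least $1/\epsilon$. Let $\partial_i$ be the common neighborhood. Finally, add an empty part with $\partial_i=\{x\}$ for each $x\in X$. The four properties follow. ■

### C. Anchored Local Search

We optimize a lower bound on $\sigma$ that does not let crowds rely on improbable paths. A path of normal edges is *likely* if the product of its weights is at least $1/M$. Likely paths are strong.

***Definition 6:*** The set $Y(S)$ of *anchors* is the least superset of $S$ closed under the following rule. If a crowd hyperedge $e$ is live, and every node of $H_e$ is the end of a live likely path that starts at an anchor and avoids $t_e$, then $t_e$ is an anchor. Put
$$\mathrm{Cov}(S)=\mathrm{Reach}(Y(S)),\qquad\Phi(S)=\mathbb E|\mathrm{Cov}(S)|.$$

Both $Y$ and $\mathrm{Cov}$ are monotone in $S$, and $\Phi\le\sigma$. Given the live hyperedges, $\mathrm{Cov}(S)$ is computable in polynomial time by repeated shortest-path computations. We control the budget with the penalty
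$$\pi_\Lambda(s)=\Lambda\Big(\frac{\max\{0,s-k_0\}}{\epsilon k}\Big)^2,\qquad k_0=(1-2\epsilon)k.$$

---

**Algorithm 1** Anchored Local Search (ALS)

**Input:** a hypergraph $G$ and a budget $k$.
**Output:** at most $k$ seeds.

1. Draw $n^6$ independent sets of live hyperedges. Hats denote averages over these draws.
2. If $k<k_1$, return a $k$-set that maximizes $\hat\sigma$.
3. Build $L_0$ by $\lfloor\epsilon k\rfloor$ greedy steps on the average of $|\mathrm{Reach}(\cdot)|$.
4. For each $\Lambda\in\{1,2,4,\dots\}$ with $\Lambda\le2n$:
   - Put $\Psi(S)=\hat\Phi(S)-\pi_\Lambda(|S|)$ and $L=L_0$.
   - While some $L'\supseteq L_0$ has $|L'|\le k$, $|L'\triangle L|\le3/\epsilon$, and $\Psi(L')\ge\Psi(L)+1$, set $L=L'$.
5. Among the final sets $L$, return one that maximizes $\hat\Phi$.

---

Each search makes at most $n$ improvements and examines $n^{O(1/\epsilon)}$ candidates for each. The running time is polynomial for fixed $\epsilon$.

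By Hoeffding's inequality and a union bound, w.h.p. all three averages are within $1/n$ of their expectations on all $2^n$ sets. Assume this from now on. Line 2 then loses at most $2/n$. The function in line 3 is monotone and submodular, so no remaining marginal gain exceeds the average greedy gain. Hence, for every node $z$,
$$\mathbb E\,|\mathrm{Reach}(\{z\})\setminus\mathrm{Reach}(L_0)|=O\big(\mathrm{OPT}/(\epsilon k)\big).\tag{3}$$

### D. Exchanging Seeds

Fix the value $\Lambda$ with $\mathrm{OPT}\le\Lambda<2\,\mathrm{OPT}$, and let $L$ be its final set. Let $S^*$ be an optimal seed set. Apply Lemmas 5 and 6 to $S=L\cup S^*$.

For $z\in U_i$, let $B_z$ be the event that some node of $U_i$ collides, or that some path along $J_i$ is live but not likely. For every other node $z$, let $B_z$ be the event that $z$ collides. Each $B_z$ is increasing in the set of live hyperedges.

Call a node $x$ *bad* if $x\notin\mathrm{Reach}(L_0)$ and, for some $z$, there is a live path from $z$ to $x$ such that $B_z$ holds even after the edges of that path are made non-live.

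***Lemma 7:*** The expected number of bad nodes is at most $\epsilon\,\mathrm{OPT}$.

*Proof:* The graph $J_i$ has at most two paths between any ordered pair of nodes. It therefore has $O(\lambda^2/\epsilon^2)$ directed paths. A path that is not likely is live with probability below $1/M$. Lemmas 5 and 6 give
$$\sum_z\Pr[B_z]=O\Big(\frac\lambda\epsilon\cdot\frac k{\lambda^3}+k\lambda\cdot\frac{\lambda^2}{\epsilon^2M}\Big)=O\Big(\frac k{\epsilon^2\lambda}\Big).$$

Reimer's inequality [22] states that, in a finite product probability space, the probability that two events are certified by disjoint sets of coordinates is at most the product of their probabilities.

Suppose that $x$ is bad through $z$. The event $x\in\mathrm{Reach}(\{z\})\setminus\mathrm{Reach}(L_0)$ is certified by the path together with all non-live hyperedges. The event $B_z$ is certified by the remaining live hyperedges. Summing over $x$ and $z$, and using Eq. 3, the expected number of bad nodes is at most
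$$\sum_z\Pr[B_z]\cdot O\Big(\frac{\mathrm{OPT}}{\epsilon k}\Big)=O\Big(\frac{\mathrm{OPT}}{\epsilon^3\lambda}\Big).$$
This is at most $\epsilon\,\mathrm{OPT}$ when $\delta$ is small. ■

For each part, define
$$N_i=\big((S^*\cup L_0)\cap U_i\big)\cup\partial_i,\qquad Q_i=\mathrm{Reach}\big(Y(N_i)\cap(U_i\cup\partial_i)\big).$$

***Lemma 8:*** Every node activated by $S^*$ is bad or lies in some $Q_i$.

*Proof:* Run the cascade from $S_0=\bigcup_iN_i=S^*\cup L_0\cup X$. For each activated non-seed, fix one hyperedge that activated it. Let $x$ be active. Since $\mathrm{Reach}(S_0)\subseteq\bigcup_iQ_i$, we may assume $x\notin\mathrm{Reach}(S_0)$.

Trace back from $x$ along the fixed normal edges. We arrive at a node $z\notin S_0$ that was activated by a crowd hyperedge. All edges of this path have tails activated after $z$. To show that $x$ is bad, it is therefore enough to certify $B_z$ by hyperedges whose tails were activated no later than $z$.

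If $z\notin U$, it has two earlier-activated neighbors. It collides, and $x$ is bad.

Otherwise $z\in U_i$ for some $i$. Trace back from $z$ through all heads of the fixed hyperedges, stopping at seeds. There are three cases.

- The trace leaves $U_i\cup\partial_i$. Then some non-seed $z'\in U_i$ has an earlier-activated neighbor outside $U_i\cup\partial_i$. Since $K$ is induced, Lemma 6(2) puts this neighbor outside $U$. So $z'$ collides, and $x$ is bad.
- The trace stays in $U_i\cup\partial_i$, and its normal edges contain a path that is not likely. This path runs along $J_i$, so $x$ is bad.
- The trace stays in $U_i\cup\partial_i$, and all such paths are likely. The traced seeds lie in $N_i$. By induction on time, every traced node activated by a crowd lies in $Y(N_i)$. Thus $z\in Y(N_i)$ and $x\in Q_i$. ■

We consider two moves for each part. The first clears it, and the second also inserts its optimal seeds:
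$$L_i^-=(L\setminus U_i)\cup L_0\cup\partial_i,\qquad L_i^+=L_i^-\cup N_i.$$

***Lemma 9:*** These moves satisfy
$$\sum_i\big[\Phi(L_i^-)-\Phi(L)\big]\ge-\Phi(L),\tag{4}$$
$$\sum_i\big[\Phi(L_i^+)-\Phi(L)\big]\ge(1-\epsilon)\mathrm{OPT}-\Phi(L).\tag{5}$$

*Proof:* Fix the live hyperedges. We first show that
$$Y(L)\subseteq U,\qquad Y(L)\setminus U_i\subseteq Y(L_i^-).\tag{6}$$
Use induction on the order in which anchors are added. The claims are clear for seeds.

Let $t$ be added through a crowd hyperedge. Its heads are reached from earlier anchors, which lie in $U$, by strong paths that avoid $t$. Lemma 3(3) gives $t\in U$. By Lemma 3(2), each of these paths, extended to $t$, lies in $K$.

If $t\in\partial_i$, it is a seed of $L_i^-$. Suppose that $t\notin U_i\cup\partial_i$. A path that starts outside $U_i$ starts at an anchor of $L_i^-$, by induction. A path that starts in $U_i$ must meet $\partial_i$, and its suffix from there is live and likely. Hence $t\in Y(L_i^-)$, which proves Eq. 6.

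A node of $\mathrm{Cov}(L)$ is reached from some anchor, and this anchor lies in at most one part. By Eq. 6, the node is lost from the cover for at most one index $i$, under either kind of move. Summing over nodes and taking expectations proves Eq. 4.

For Eq. 5, let $x\in Q_j$ be a node that is not bad. If $x\notin\mathrm{Cov}(L)$, then $L_j^+$ gains $x$. If $x\in\mathrm{Cov}(L)$, we claim that no $L_i^+$ loses it.

Suppose that $L_i^+$ does lose it. Then $i\ne j$ and $x\notin\mathrm{Reach}(L_0\cup\partial_i)$. Moreover, $x$ is reachable from some $y\in U_i$ and from some $y'\in U_j\cup\partial_j$. Fix a tree of live normal edges, directed toward $x$, that spans all nodes reaching $x$. This tree avoids $\partial_i$.

By Lemma 6(2), the undirected path from $y$ to $y'$ in this tree does not lie in $K$. Since $K$ is induced, it has a subpath with both ends in $U$ and a nonempty interior outside $U$. Let $z$ be the node of this subpath nearest to $x$ in the tree. All edges of the subpath point toward $z$.

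If $z$ is interior, it collides through its two neighbors on the subpath. If $z$ is an end, it collides through its one neighbor on the subpath. The tree path from $z$ to $x$ uses no edge of the subpath. So $x$ is bad, a contradiction.

We have shown that, for every node $x$,
$$\sum_i\big(\mathbf 1[x\in\mathrm{Cov}(L_i^+)]-\mathbf 1[x\in\mathrm{Cov}(L)]\big)\ge\mathbf 1\Big[x\in\bigcup_jQ_j,\ x\text{ not bad}\Big]-\mathbf 1[x\in\mathrm{Cov}(L)].$$
Sum over $x$, take expectations, and apply Lemmas 7 and 8. ■

### E. Approximation Ratio

*Proof of Theorem 2:* Write $\pi=\pi_\Lambda$. We have $\Psi(L)\ge\Psi(L_0)\ge1$ and $\hat\Phi(L)\le\Lambda+1$. Hence $\pi(|L|)\le\Lambda$, which means $|L|\le(1-\epsilon)k$.

By Lemma 6, each $L_i^\pm$ differs from $L$ in at most $2/\epsilon+2\le3/\epsilon\le\epsilon k$ nodes. All these moves were therefore available to the algorithm.

Put $a_i^\pm=|L_i^\pm|-|L|$. The penalty satisfies $\pi(s+a)\le\pi(s)+\pi'(s)a+\Lambda a^2/(\epsilon k)^2$. Since the search stopped at $L$,
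$$\Phi(L_i^\pm)-\Phi(L)\le\pi'(|L|)\,a_i^\pm+\frac{9\Lambda}{\epsilon^4k^2}+2\le\pi'(|L|)\,a_i^\pm+\frac{20\,\mathrm{OPT}}k.\tag{7}$$
The last step uses $k\ge\epsilon^{-4}$, $\Lambda<2\,\mathrm{OPT}$, and $\mathrm{OPT}\ge k$.

By Lemma 6, there is an absolute constant $A$ such that
$$\sum_ia_i^-\le2q+|L_0|+|X|-|L|\le A\epsilon k-|L|,\qquad\sum_ia_i^+\le k+A\epsilon k-|L|.$$
Let $\eta=(A+2)\epsilon$, which is below 1 for small $\epsilon$. Then
$$\sum_i\big[(1-\eta)a_i^++\eta a_i^-\big]\le k_0-|L|.$$
Sum Eq. 7 with these weights, and compare with Eqs. 4 and 5:
$$(1-\eta)(1-\epsilon)\mathrm{OPT}-\Phi(L)\le\pi'(|L|)\,(k_0-|L|)+\frac{20q}k\,\mathrm{OPT}.$$

The first term on the right is at most zero, since $\pi'$ vanishes up to $k_0$ and is positive beyond it. The second term is $O(\epsilon)\mathrm{OPT}$. Thus $\Phi(L)\ge(1-O(\epsilon))\mathrm{OPT}$. The set returned in line 5 has $\sigma\ge\Phi\ge\Phi(L)-2/n$, which completes the proof. ■

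The crowd weights never entered the probability estimates. A crowd can act outside the skeleton only where two streams of influence meet, and Lemma 5 shows that such meetings are rare.

## VI. Conclusion

In the semi-random model studied here, percolation governs when scale-free structure guarantees approximability under crowd influence. For $\gamma>3$ and $\overline w\nu<1$, arbitrary crowds admit an approximation scheme for budgets up to a small linear size, and a constant ratio for all budgets. For $\overline w\nu>1$ with strengths in $\{0,1\}$, crowds of two already rule out ratio $n^{\epsilon-1}$ unless NP = RP. For $2<\gamma<3$, they do so for every strength distribution with $\overline w>0$.

The critical case $\overline w\nu=1$ remains open. So does the case $\gamma\ge3$ with $\overline w\nu>1$ and $\mu(\{1\})\le1/\nu$, which includes a uniform strength strictly between $1/\nu$ and 1. The Chung–Lu model also has vanishing clustering. Extending the skeleton lemma to networks with communities is a natural next step.

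## References

[1] H. Zheng, N. Wang, and J. Wu, "Non-submodularity and approximability: Influence maximization in online social networks," in *IEEE WoWMoM*, 2019.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *ACM SIGKDD*, 2003.

[3] E. Mossel and S. Roch, "Submodularity of influence in social networks: From local to global," *SIAM Journal on Computing*, 2010.

[4] U. Feige and R. Izsak, "Welfare maximization and the supermodular degree," in *ITCS*, 2013.

[5] M. Feldman and R. Izsak, "Constrained monotone function maximization and the supermodular degree," arXiv:1407.6328, 2014.

[6] W. Chen, S.-H. Teng, and H. Zhang, "Capturing complementarity in set functions by going beyond submodularity/subadditivity," arXiv:1805.04436, 2018.

[7] J. Zhu, J. Zhu, S. Ghosh, W. Wu, and J. Yuan, "Social influence maximization in hypergraph in social networks," *IEEE Transactions on Network Science and Engineering*, 2019.

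[8] Q. Li, W. Chen, X. Sun, and J. Zhang, "Influence maximization with ε-almost submodular threshold functions," in *NIPS*, 2017.

[9] G. Schoenebeck and B. Tao, "Beyond worst-case (in)approximability of nonsubmodular influence maximization," *ACM Transactions on Computation Theory*, 2019.

[10] G. Schoenebeck, B. Tao, and F.-Y. Yu, "Think globally, act locally: On the optimal seeding for nonsubmodular influence maximization," in *RANDOM*, 2019; arXiv:2003.10393.

[11] H. Amini and N. Fountoulakis, "Bootstrap percolation in power-law random graphs," arXiv:1111.1339, 2011.

[12] E. D. Demaine et al., "Structural sparsity of complex networks: Bounded expansion in random models and real-world graphs," arXiv:1406.2587, 2014.

[13] J. Dreier, P. Kuinke, and P. Rossmanith, "First-order model-checking in random graphs and complex networks," arXiv:2006.14488, 2020.

[14] G. N. Frederickson, "Fast algorithms for shortest paths in planar graphs, with applications," *SIAM Journal on Computing*, 1987.

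[15] N. H. Mustafa and S. Ray, "Improved results on geometric hitting set problems," *Discrete & Computational Geometry*, 2010.

[16] S. Chaplick, M. De, A. Ravsky, and J. Spoerhase, "Approximation schemes for geometric coverage problems," arXiv:1607.06665, 2016.

[17] W. Chen, C. Wang, and Y. Wang, "Scalable influence maximization for prevalent viral marketing in large-scale social networks," in *ACM SIGKDD*, 2010.

[18] M. Krivelevich, "Expanders – how to find them, and what to find in them," in *Surveys in Combinatorics*, 2019.

[19] F. Chung and L. Lu, "Connected components in random graphs with given expected degree sequences," *Annals of Combinatorics*, 2002.

[20] M. Molloy and B. Reed, "A critical point for random graphs with a given degree sequence," *Random Structures & Algorithms*, 1995.

[21] B. Bollobás, S. Janson, and O. Riordan, "The phase transition in inhomogeneous random graphs," *Random Structures & Algorithms*, 2007.

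[22] D. Reimer, "Proof of the van den Berg–Kesten conjecture," *Combinatorics, Probability and Computing*, 2000.
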